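# On the Complexity of Policy Optimization: A Strongly Polynomial Algorithm for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polynomial guarantees for policy gradient methods, policy iteration and interior point methods deteriorate as the discount factor approaches one or the input numbers grow longer. We show that this dependence can be removed. We give a deterministic algorithm that finds an exactly optimal policy of any finite discounted Markov Decision Process (MDP), using a number of arithmetic operations polynomial in the numbers of states and actions alone. On rational inputs it uses polynomial space. MDPs are therefore solvable in strongly polynomial time, and the same follows for the average reward and Blackwell criteria. The algorithm alternates natural policy gradient steps on a log barrier objective with long jumps along the regularization path. Each jump restarts from an exploratory policy that covers every policy obeying given caps on its visitation counts. We show that such a policy can be computed combinatorially, and that quadratically many jumps suffice.

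## 1 Introduction

How fast can a globally optimal policy be found? Agarwal, Kakade, Lee and Mahajan [1] studied this question for policy gradient methods. Their first-order bounds are polynomial in the size of the MDP, the horizon $1/(1-\gamma)$, the inverse accuracy and a distribution mismatch coefficient. Their bound for the natural policy gradient (NPG) depends only on the horizon and the accuracy. They concluded that the main obstacle to policy optimization is poor coverage of the state space.

The strongest form of the question asks for an exact optimum, at a cost that depends only on the numbers of states and actions. Such an algorithm is called *strongly polynomial*. Whether MDPs admit one is a long-standing open problem [18, 23, 30, 33], and a prominent special case of Smale's ninth problem on linear programming [27].

The two standard candidates are known to fail. Howard's policy iteration can take exponentially many steps [9, 14, 32]. The central path of an MDP can require exponentially many linear pieces, which rules out methods that follow it [33].

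This work answers the question affirmatively. We do not trace the whole path. We predict distant points on it by solving a coverage problem that does not involve the rewards, and we verify each prediction by local optimization.

### 1.1 Our Contributions

Write $n=|\mathcal S|$ and $m=|\mathcal S||\mathcal A|$. Our main result, Theorem 6.1, is a deterministic strongly polynomial algorithm for discounted MDPs, with $\gamma$ part of the input. Corollary 6.1 extends it to Blackwell optimality, multichain average reward and maximal reachability. Table 1 gives the comparison with earlier work.

| Algorithm | Scope | Complexity |
|---|---|---|
| NPG [1] | $\epsilon$-optimal | $O\big(1/((1-\gamma)^2\epsilon)\big)$ iterations |
| Policy iteration [13, 31] | exact | $\mathrm{poly}(m,1/(1-\gamma))$ |
| Layered interior point method [30] | exact | $\mathrm{poly}(m,\log(1/(1-\gamma)))$ |
| Randomized pivoting [16, 19] | exact | $\mathrm{poly}(m)\,2^{O(\sqrt{n\log m})}$ |
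| Combinatorial and simplex methods [22, 23] | exact, deterministic transitions | $\mathrm{poly}(m)$ |
| **Algorithm 2 (Theorem 6.1)** | **exact** | $\mathrm{poly}(m)$ |

*Table 1: Complexity of solving a tabular discounted MDP. Except in the first row, the entries count arithmetic operations.*

The proof has three parts.

**Local optimization.** Suppose a point of the log barrier path is known up to a factor $K$ in every coordinate. Then natural gradient steps recover and certify it in time polynomial in $m$ and $\log K$ (Section 4). Predictions with error $2^{\mathrm{poly}(m)}$ are therefore good enough.

**Exploration.** Given caps on the visitation counts, we compute one policy whose mismatch against every policy obeying the caps is at most $2^{\mathrm{poly}(m)}$ (Section 5). The logarithm of the solution is Lipschitz in the logarithms of the transition probabilities. This permits a scaling algorithm on the exponents, which we then make strongly polynomial.

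**Jumps.** We guess which actions limit the path, cap those actions, and use the exploratory policy as our prediction. The prediction remains valid until one of two combinatorial events occurs, however often the path bends in between. Only $O(m^2)$ such events have to be passed (Section 6).

## 2 Related Work

For policy gradient methods, our starting point is [1]. Unregularized softmax gradient ascent can take exponential time [17]. Ju and Lan [15] obtain strongly polynomial bounds for policy mirror descent when $\gamma$ is fixed. Our barrier acts on the occupancy measure, whereas the barrier in [1] acts on the policy. Natural gradients for such geometries are studied in [20]. Our local analysis is that of the primal Newton method of Roos and Vial [25].

For exact algorithms, Ye [30, 31] proved strong polynomiality for fixed $\gamma$; see [11, 13] for later bounds. Deterministic MDPs are strongly polynomial for every $\gamma$ [22, 23]. So are linear programs with two nonzero entries per row or column [6], and those whose constraint matrix has small integer entries [28]. None of these classes contains general stochastic MDPs.

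Our jumps are closest to the long steps of Vavasis and Ye [29] and of Allamigeon et al. [3], which cross one nearly straight piece of the central path. From that literature we take the near-monotonicity of the path and its comparison with coordinatewise maxima [2, 3, 29]. The difference is that one jump may cross arbitrarily many pieces, so the lower bound of [33] does not apply.

Max-balanced weights were studied by Schneider and Schneider [26]. Lemma 3.2 is a form of the entrywise stability of stationary distributions [21]. We also use bit scaling [8] and Megiddo's parametric search [34]. Replacing real weights by short weights with the same sign pattern is an idea of Frank and Tardos [10]. We find such weights by cutting planes, because our weights are logarithms that can only be compared.

## 3 Setting

An MDP has finite state and action sets $\mathcal S,\mathcal A$, a known transition kernel $P$, rewards $r\in[0,1]^m$ and a discount factor $\gamma\in[0,1)$. We number the state-action pairs $1,\dots,m$ and write $s(i)$ for the state of pair $i$.

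A policy is *optimal* if $V^\pi(s)=V^\star(s)$ for every $s$. This holds exactly when its advantages satisfy $A^\pi\le0$, which one linear solve can check. Standard facts about MDPs can be found in [24].

**Model of computation.** An algorithm is *strongly polynomial* if two conditions hold. It uses $\mathrm{poly}(m)$ comparisons and operations $+,-,\times,\div$. On rational input, every number it forms has length polynomial in the input length.

**Notation.** Inequalities, products and quotients of vectors are componentwise, and $a\cdot b$ is the inner product. For positive vectors, $a\approx_K b$ means $b/K\le a\le Kb$. The policy $\pi_y$ chooses, at each state, the pair $i$ with probability proportional to $y_i$.

**Occupancy measures and slacks.** Define $B\in\mathbb R^{m\times n}$ by
$$(Bv)_i=v(s(i))-\gamma\sum_{s'}P(s'|i)v(s').$$
This matrix has rank $n$. Let
$$\mathcal X=\{x\ge0:B^\top x=\mathbf 1\},\qquad \mathcal Z=\{Bv-r:v\in\mathbb R^n\}.$$

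Let $x^\pi_i$ be the expected discounted number of uses of pair $i$ under $\pi$, summed over all starting states. Then $x^\pi\in\mathcal X$, and every $x\in\mathcal X$ equals $x^{\pi_x}$. Each $x\in\mathcal X$ has total mass $n/(1-\gamma)$, and mass at least $1$ at every state.

For $x,x'\in\mathcal X$ and $z,z'\in\mathcal Z$,
$$(x-x')\cdot(z-z')=0.\tag{1}$$

Put $z^\star=BV^\star-r=-A^\star\ge0$. A policy is optimal exactly when it uses only pairs with $z_i^\star=0$. If $x^\star$ is the occupancy of an optimal policy, then (1) gives
$$z\cdot x=z^\star\cdot x+z\cdot x^\star.\tag{2}$$
The case $z=-r$ is the performance difference identity $z^\star\cdot x=r\cdot(x^\star-x)$.

**The log barrier path.** For $\lambda>0$, let $x(\lambda)$ maximize $r\cdot x+\lambda\sum_i\log x_i$ over $\mathcal X$. The optimality conditions say that $z(\lambda):=\lambda/x(\lambda)$ lies in $\mathcal Z$.

**Lemma 3.1 (Path estimates).**

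(i) $z^\star\le m\,z(\lambda)$, and $z(\lambda)\cdot x\le z^\star\cdot x+m\lambda$ for all $x\in\mathcal X$.

(ii) If $\lambda'\le\lambda$, then $\frac{\lambda'}{2m\lambda}z(\lambda)\le z(\lambda')\le2m\,z(\lambda)$.

(iii) If $x\in\mathcal X$ and $z\in\mathcal Z$ satisfy $x\approx_K\lambda/w$ and $z\approx_Kw$, then $w\approx_{2mK^3}z(\lambda)$.

**Definition 3.1.** An *estimate at $\lambda$* is a vector $w\approx_{10m}z(\lambda)$.

**The transition graph.** Add a node $\perp$ and an index $0$ with $s(0)=\perp$. We define a directed multigraph $G$ on $\mathcal S\cup\{\perp\}$. Each arc $e$ belongs to an index $i(e)$, leaves $s(i(e))$, and has a rate $p_e>0$.

- Pair $i$ has an arc to $\perp$ of rate $1-\gamma$.
- Pair $i$ has an arc to each $s'\ne s(i)$ of rate $\gamma P(s'|i)$, when this is positive.
- Index $0$ has an arc of rate $1$ to every state.

The graph is strongly connected and has $N\le(m+1)n$ arcs.

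A vector $y\in\mathbb R^{m+1}_{\ge0}$ gives arc $e$ the *weight* $y_{i(e)}p_e$. It is a *circulation* if the total weights entering and leaving each node agree. Thus $x\in\mathcal X$ exactly when $(1,x)$ is a circulation. A *cut* is a nonempty proper set of nodes.

**Lemma 3.2 (Rescaling).** Let $q$ be positive arc weights. Suppose that the total weight leaving any cut is at most $C$ times the total weight entering it. Then there are node multipliers $\tau\in[C^{-n},1]$ such that the weights $q_e\,\tau(\mathrm{tail}(e))$ are conserved at every node.

**Corollary 3.1.** If $x\in\mathcal X$ is positive and $y\approx_Kx$, then $x^{\pi_y}\approx_{K^{2n+1}}x$.

The proofs are in Appendix A.

## 4 Warmup: Natural Policy Gradient from a Rough Guess

Fix a reward vector $f$ and a positive $x\in\mathcal X$, and write $X=\mathrm{diag}(x)$. We fit a critic by least squares and use its residual to update the policy:
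$$v\in\operatorname*{argmin}_{v'}\|\mathbf 1+X(f-Bv')\|_2,\qquad g=\mathbf 1+X(f-Bv),\qquad \pi\leftarrow\pi_{x(\mathbf 1+g)}.\tag{3}$$
This is Newton's method for $f\cdot x+\sum_i\log x_i$ on $\mathcal X$.

**Theorem 4.1 (Centering).** There is a procedure $\mathrm{Center}(\lambda,w,K)$, for $\lambda>0$, $w>0$ and an integer $K\ge1$, with the following properties.

1. It uses $\mathrm{poly}(m,\log K)$ operations, and either reports failure or returns an estimate $w'$ at $\lambda$.
2. It does not fail if $w\approx_Kz(\lambda)$.
3. Its output has the form $w_i'=2^{k_i}w_i$, with integers $k_i$ satisfying $2^{|k_i|}\le10mK$.
4. On rational data, all its numbers have length polynomial in that of its input.

The proof is in Appendix B. A returned estimate is correct even when the guess $w$ was poor, so the procedure can be used to test predictions.

**Remark 4.1 (Relation to NPG).** Under the softmax parameterization, $g$ is the natural gradient for the metric $\sum_i\nabla_\theta\log x_i\,(\nabla_\theta\log x_i)^\top$, up to a constant at each state. The update (3) is $\theta\leftarrow\theta+\log(\mathbf 1+g)$. Working with policies also lets us round each step without leaving $\mathcal X$.

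## 5 Exploration under Visitation Caps

In this section $G$ is fixed, but the rates $p$ may be arbitrary positive numbers. We are also given caps $u\in\mathbb R_{>0}^{m+1}$. We want to approximate, in every coordinate at once, the largest value taken by a circulation below $u$.

### 5.1 Balanced Vectors and Distribution Mismatch

**Definition 5.1.** A positive vector $y$ is *$C$-balanced* if, for every cut, the heaviest leaving arc weighs at most $C$ times the heaviest entering arc. It is *balanced* if this holds with $C=1$.

A vector is balanced exactly when every arc lies on a directed cycle of arcs at least as heavy. Such cycles clearly imply balance. Conversely, suppose $e$ has no such cycle. Then the nodes reachable from its head by arcs at least as heavy form a cut that $e$ enters and that only lighter arcs leave.

**Lemma 5.1 (Approximate balance).** If $y$ is $C$-balanced, there is a balanced $y'$ with $C^{-n}y\le y'\le y$.

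**Proof.** Let $q$ be the arc weights of $y$. For an integer $k\ge1$, the weights $q^k$ satisfy Lemma 3.2 with constant $NC^k$. Let $\tau_k$ be the resulting multipliers.

When weights are conserved, the heaviest arcs in the two directions across a cut are within a factor $N$. Hence the vector with coordinates $y_i\tau_k(s(i))^{1/k}$ is $N^{1/k}$-balanced. It lies between $(N^{1/k}C)^{-n}y$ and $y$. Take a convergent subsequence as $k\to\infty$. ∎

In particular, balanced vectors exist. They are closed under positive scaling, componentwise maxima and limits in the positive orthant. So there is a *greatest balanced vector* below $u$, which we denote by $y(u)$.

**Lemma 5.2 (Coverage).**

(i) Every positive circulation $\hat x\le u$ satisfies $\hat x\le N^ny(u)$.

(ii) Some circulation $\hat x$ satisfies $N^{-n}y(u)\le\hat x\le y(u)$.

**Proof.** A positive circulation is $N$-balanced, so (i) follows from Lemma 5.1. For (ii), apply Lemma 3.2 with $C=N$ to the weights of $y(u)$, and set $\hat x_i=y_i(u)\tau(s(i))$. ∎

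**Remark 5.1 (Distribution mismatch).** Take the rates of the MDP, and let $u_0=1$ and $\pi=\pi_{y(u)}$. The circulation constructed in (ii) is $\theta(1,x^\pi)$ for some $\theta\le1$. Hence $\|x/x^\pi\|_\infty\le N^{2n}$ for every positive $x\in\mathcal X$ that obeys the caps.

Let $\omega=(\log_2p,\log_2u)\in\mathbb R^D$, where $D=N+m+1$. Write $\xi(\omega)=\log_2y(u)$, and note that $\xi(c\omega)=c\,\xi(\omega)$ for $c>0$.

**Lemma 5.3 (Lipschitz continuity).** $\|\xi(\omega)-\xi(\omega')\|_\infty\le(2n+1)\|\omega-\omega'\|_\infty$.

**Proof.** Let $d=\|\omega-\omega'\|_\infty$ and $y=2^{\xi(\omega)}$. Under the rates of $\omega'$, the vector $2^{-d}y$ is $2^{2d}$-balanced, and it obeys the caps of $\omega'$. Lemma 5.1 gives $\xi(\omega')\ge\xi(\omega)-(2n+1)d$. Now exchange $\omega$ and $\omega'$. ∎

### 5.2 Computing the Greatest Balanced Vector

A *simple monomial* is an expression $u_j\prod_ep_e^{a_e}$ with integer exponents and $\sum_e|a_e|\le2m+1$. It contains exactly one cap, to the first power.

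**Theorem 5.1 (Exploration).** There is a deterministic algorithm that outputs, for each $i$, a simple monomial equal to $y_i(u)$. It accesses $p$ and $u$ only through $\mathrm{poly}(m)$ comparisons of simple monomials. Its remaining work is $\mathrm{poly}(m)$ bit operations.

We first show that comparisons can certify the answer. The *order type* of $y$ records the outcome ($<$, $=$ or $>$) of comparing every two arc weights, and of comparing each $y_i$ with $u_i$.

**Lemma 5.4 (Certificates).**

(i) Whether $y=y(u)$ depends only on the order type of $y$, whatever the rates and caps.

(ii) From the order type of $y(u)$ one can read off, in polynomial time, formulas $y_i(u)=u_j\prod_{l}p_{e_l}/p_{e'_l}$ with at most $m$ ratios each.

**Proof.** (i) The order type determines whether $y$ is balanced and below $u$. Assume that it is. Call a nonempty index set $I$ *raisable* if, for all small $\epsilon>0$, multiplying $y_I$ by $1+\epsilon$ gives a balanced vector below $u$. The order type of the raised vector is determined by $I$ and the order type of $y$. So raisability depends only on the order type.

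If some set is raisable, then $y\ne y(u)$. Conversely, suppose $y\neq y(u)$. Let $\theta=\max_iy_i(u)/y_i>1$, attained on the set $I$. For small $\epsilon$, the vector $\max\{y,(1+\epsilon)y(u)/\theta\}$ is balanced, lies below $u$, and equals $y$ raised on $I$. So $I$ is raisable.

(ii) Join two indices when an arc of one has the same weight as an arc of the other. Every connected component contains an index $j$ with $y_j(u)=u_j$, since otherwise the component would be raisable. Multiply the equalities $y_{i(e)}p_e=y_{i(e')}p_{e'}$ along a path from $j$ to $i$. ∎

Next we solve the problem when the *exponents* are given in binary.

**Lemma 5.5 (Scaling).** For $\omega\in\mathbb Z^D$, the vector $\xi(\omega)$ can be computed in $\mathrm{poly}(m,\log(2+\|\omega\|_\infty))$ bit operations.

**Proof.** Let $\omega^k$ be $\omega/2^k$ rounded toward zero, and let $\xi^k=\xi(\omega^k)$. These vectors are integral by Lemma 5.4(ii). Once $2^k>\|\omega\|_\infty$, we have $\omega^k=0$ and $\xi^k=0$. Since $\|\omega^k-2\omega^{k+1}\|_\infty\le1$, Lemma 5.3 gives
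$$\|\xi^k-2\xi^{k+1}\|_\infty\le2n+1.$$

To obtain $\xi^k$ from $\xi^{k+1}$, let $\zeta$ be the componentwise minimum of $2\xi^{k+1}+(2n+1)\mathbf 1$ and the log caps of $\omega^k$. Then $\xi^k\le\zeta\le\xi^k+(4n+2)\mathbf 1$. Weigh the arcs using $2^\zeta$ and the rates of $\omega^k$, working with exponents only. While some arc $e$ lies on no cycle of arcs at least as heavy, decrease $\zeta_{i(e)}$ by one.

This preserves $\zeta\ge\xi^k$. Indeed, suppose $\zeta_{i(e)}=\xi^k_{i(e)}$. Then $e$ has the same weight under both vectors, and no arc is lighter under $\zeta$. The cycle that $e$ has under $\xi^k$ would therefore also serve under $\zeta$.

The loop stops after at most $(m+1)(4n+2)$ decrements. The final vector is balanced and obeys the caps, so $\zeta=\xi^k$. ∎

We cannot compute the true exponents. Instead we search for short exponents that lead to the same certificate.

**Proof of Theorem 5.1.** Let $\omega$ be the true vector of logarithms, and put $H=4m+4$. For nonzero $a\in\mathbb Z^D$ with $\|a\|_1\le H$, let $\mathrm{sgn}(a)$ be the sign of the first nonzero entry of $(a\cdot\omega,a_1,\dots,a_D)$. For all small $\epsilon>0$, this is the sign of $a\cdot\omega_\epsilon$, where $\omega_\epsilon=\omega+(\epsilon,\epsilon^2,\dots,\epsilon^D)$.

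The polyhedron
$$\{\omega':a\cdot\omega'\ge1\text{ whenever }\mathrm{sgn}(a)>0\}$$
contains a large multiple of $\omega_\epsilon$. By Cramer's rule, it therefore contains a point with coordinates at most $(H+1)^D$ in absolute value. Let $\mathcal C$ be the cube of half-side $1/(2H)$ around that point. Then $a\cdot\omega'\ge1/2$ on $\mathcal C$ whenever $\mathrm{sgn}(a)>0$.

Run the ellipsoid method (Theorem D.1) for the unknown cube $\mathcal C$. Answer a rational query $\tilde\omega$ as follows.

1. Clear denominators and compute $\xi(\tilde\omega)$ by Lemma 5.5. Read off the formulas of Lemma 5.4(ii).
2. Substitute these formulas into the comparisons that define the order type. Each becomes a comparison of two simple monomials. Let $a$ be the difference of their exponent vectors, so that $\|a\|_1\le H$.
3. For each such $a\ne0$, find $\mathrm{sgn}(a)$ by making the comparison on the true input.
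4. Accept if $\mathrm{sgn}(a)$ always equals the sign of $a\cdot\tilde\omega$. Otherwise, after negating $a$ if necessary, we have $\mathrm{sgn}(a)>0$ and $a\cdot\tilde\omega\le0$. Return this $a$, which separates $\tilde\omega$ from $\mathcal C$.

The cube has volume $H^{-D}$ and lies in a ball of radius $2^{\mathrm{poly}(m)}$. So some query is accepted within $\mathrm{poly}(m)$ bit operations.

The accepted formulas have the same order type at $\omega_\epsilon$ as at $\tilde\omega$. By Lemma 5.4(i), they give the greatest balanced vector at $\omega_\epsilon$. Letting $\epsilon\to0$ and using Lemma 5.3, they give $y(u)$. ∎

## 6 A Strongly Polynomial Algorithm

We return to the rates of the MDP, and fix the constants
$$R=8000m^6,\qquad\kappa=RN^n,\qquad\Lambda=4m2^n\kappa^2.$$
All three have $\mathrm{poly}(m)$ bits.

### 6.1 Predicting the Path

Let $w$ be an estimate at some parameter, which we call the *reference*. Let $F$ be a set of pairs. For $t>0$, define caps
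$$u_0(t)=1,\qquad u_i(t)=t/w_i\quad(i\in F),\qquad u_j(t)=n/(1-\gamma)\quad(\text{pairs }j\notin F).$$
Write $y(t)$ for $y(u(t))$ with coordinate $0$ removed.

**Definition 6.1.** A parameter $t$ is *regular* for $(w,F)$ if

- (R1) $z_i(t)\ge w_i/R$ for all $i\in F$, and
- (R2) $z_j(t)\ge2z_j^\star$ for all $j\notin F$.

In words, the capped slacks have not fallen much, and the other slacks are still well above their optimal values. The algorithm cannot check (R2), which is used only in the analysis.

**Lemma 6.1 (Prediction).** If $t$ is regular, then $y(t)\approx_\kappa x(t)$. Equivalently, $t/y(t)\approx_\kappa z(t)$.

**Proof.** By (R1), the circulation $(1,x(t))/R$ lies below $u(t)$. Lemma 5.2(i) gives $x(t)\le\kappa y(t)$.

For the other direction, write the circulation of Lemma 5.2(ii) as $\theta(1,x)$, with $x\in\mathcal X$ and $0<\theta\le1$. For $i\in F$ we have $\theta x_i\le t/w_i$. We also have $z_i^\star\le10m^2w_i$ by Lemma 3.1(i). The same lemma and (R2) now give
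$$z(t)\cdot\theta x\;\le\;z^\star\cdot\theta x+mt\;\le\;10m^3t+\tfrac12\,z(t)\cdot\theta x+mt.$$
Hence $z(t)\cdot\theta x\le22m^3t$, and so $\theta x\le22m^3x(t)$. Therefore $y(t)\le22m^3N^nx(t)\le\kappa x(t)$. ∎

### 6.2 Jumping along the Path

A jump starts at $\lambda$ and tries to reach or pass an irregular parameter. It maintains an open interval $(t_-,t_+)$, initially $(0,\lambda)$, together with an estimate $w^+$ at $t_+$.

To *probe* a point $t$ in the interval, compute $y(t)$ by Theorem 5.1 and run $\mathrm{Center}(t,t/y(t),\kappa)$. On success, set $t_+=t$ and update $w^+$. On failure, set $t_-=t$. By Lemma 6.1,
$$t_-=0\quad\text{or}\quad t_-\text{ is irregular}.\tag{4}$$

To *resolve* a comparison between $at^d$ and $a't^{d'}$, where $|d-d'|\le1$, probe their crossing point if it lies in the interval. That point is a quotient of $a$ and $a'$. Afterwards the comparison has the same outcome throughout $(t_-,t_+)$.

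We also need the simplex tableau. Let $I$ index $n$ independent rows of $B$, and let $J$ index the other rows. Put
$$T=B_I^{-\top}B_J^\top,\qquad h=B_I^{-\top}\mathbf 1,\qquad c=T^\top r_I-r_J.$$
Use the scaled coordinates $\hat x=x/y(t)$ and $\hat z=z\,y(t)/t$. The conditions $B^\top x=\mathbf 1$ and $z\in\mathcal Z$ then read
$$\hat x_I=\hat h-\hat T\hat x_J,\qquad\hat z_J=\hat c+\hat T^\top\hat z_I,\tag{5}$$
where
$$\hat T_{ij}=T_{ij}\frac{y_j(t)}{y_i(t)},\qquad\hat h_i=\frac{h_i}{y_i(t)},\qquad\hat c_j=\frac{c_jy_j(t)}{t}.$$

> **Algorithm 1: Jump.** The input is $\lambda$, an estimate at $\lambda$, and $(w,F)$.
>
> 1. Run the algorithm of Theorem 5.1 on $u(t)$ with $t$ symbolic, resolving each comparison. This gives formulas $y_i(t)=\alpha_it^{d_i}$ with $d_i\in\{0,1\}$.
> 2. Run forward elimination on $B^\top$, row by row. In each row, pivot on a column $j$ that maximizes $|\text{entry}|\,y_j(t)$, resolving each comparison. Let $I$ be the set of pivot columns.
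> 3. For each entry of $\hat T,\hat h,\hat c$, resolve the comparison of its absolute value with $1$.
> 4. If $t_-=0$ and every state has a pair with $d_i=0$, choose one such pair per state. If this policy is optimal, halt and output it.
> 5. If $0<t_-\le t_+/\Lambda^2$, put $t_1=\Lambda t_-$ and run $\mathrm{Center}(t_-,\,t_1/y(t_1),\,32m^2\Lambda\kappa^3)$. On success, return $t_-$ and the estimate.
> 6. Return $t_+/\Lambda^2$ and the estimate $\mathrm{Center}(t_+/\Lambda^2,\,w^+,\,20m^2\Lambda^2)$.

**Proposition 6.1 (Progress of a jump).** Algorithm 1 uses $\mathrm{poly}(m)$ operations. It either outputs an optimal policy, or returns an estimate at some $\lambda'<\lambda$ such that $[\lambda',\lambda]$ contains an irregular parameter.

The proof is in Section 6.4.

### 6.3 The Main Result

Each phase of the algorithm begins by capping every pair. It removes a cap when it sees the corresponding slack fall.

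> **Algorithm 2: Policy optimization with jumps.**
>
> 1. Set $\lambda=2n/(1-\gamma)$. Compute $y(\lambda)$ with $F=\emptyset$, and set $w'=\mathrm{Center}(\lambda,\lambda/y(\lambda),\kappa)$.
> 2. Start a phase: set $w=w'$ and $F=\{1,\dots,m\}$.
> 3. Run Algorithm 1 from $(\lambda,w')$ with $(w,F)$. Unless it halts, replace $(\lambda,w')$ by its output.
> 4. Remove from $F$ every $i$ with $w_i'<w_i/(400m^4)$. If any pair was removed, go to step 3. Otherwise go to step 2.

**Theorem 6.1 (Strong polynomiality).** For every finite discounted MDP, Algorithm 2 outputs an optimal deterministic policy after at most $(m+1)^2$ jumps. The algorithm is deterministic and strongly polynomial.

**Corollary 6.1 (Undiscounted criteria).** Suppose the entries of $P$ and $r$ are given as ratios of integers. Then a Blackwell optimal policy can be computed in strongly polynomial time. So can a policy that maximizes, from every state, the average reward or the probability of reaching a given set.

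### 6.4 Analysis

**Proof of Proposition 6.1.** A simple monomial contains one cap, so it is constant or linear in $t$. Every comparison in step 1 can therefore be resolved. At all times, the symbolic run coincides with the actual run on $u(t)$ for every $t$ in the current interval. It thus ends after $\mathrm{poly}(m)$ comparisons, and its formulas hold throughout the interval.

Steps 2 and 3 make $\mathrm{poly}(m)$ further comparisons of the permitted form. Each probe costs $\mathrm{poly}(m)$ operations. The call in step 6 succeeds by Lemma 3.1(ii).

Let $(t_-,t_+)$ be the interval after step 3, and put $t_2=t_+/\Lambda$. Any returned parameter $\lambda'$ is at most $t_+/\Lambda^2$. So the claim holds if $t_2$ is irregular. By (4), it also holds if $t_->t_+/\Lambda^2$.

Assume from now on that $t_2$ is regular and that $\Lambda t_-\le t_2$. We show that
$$t/y(t)\approx_{16m\kappa^3}z(t)\qquad\text{for all positive }t\in[\Lambda t_-,t_2].\tag{6}$$

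*The tableau is bounded at $t_2$.* Take the eliminated matrix from step 2, multiply column $j$ by $y_j(t)$, and divide each row by its pivot. The resulting matrix $U$ has entries in $[-1,1]$, and $U_I$ is unit upper triangular. Since $\hat T=U_I^{-1}U_J$, back substitution gives $|\hat T_{ij}|\le2^n$.

By Lemma 6.1, the scaled coordinates of $x(t_2)$ and $z(t_2)$ lie in $[1/\kappa,\kappa]$. By (5), the entries of $\hat h$ and $\hat c$ at $t_2$ are then at most $\kappa+m2^n\kappa<\Lambda$ in absolute value.

*The tableau is almost constant.* A nonconstant entry has the form $at^{\pm1}$. By step 3, its absolute value does not equal $1$ anywhere in $(t_-,t_+)$. On $[\Lambda t_-,t_2]$, that absolute value is therefore either always at least $\Lambda$ or always at most $1/\Lambda$. The bound at $t_2$ excludes the first case. Since entries keep their signs, each varies by at most $1/\Lambda$ on this range.

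*The path point can be transferred to $t$.* Keep the values of $\hat x_J$ and $\hat z_I$ from $t_2$, and solve (5) at $t$. Every other coordinate moves by at most $(1+m\kappa)/\Lambda\le1/(2\kappa)$. We obtain $x\in\mathcal X$ and $z\in\mathcal Z$ with $x\approx_{2\kappa}y(t)$ and $z\approx_{2\kappa}t/y(t)$. Lemma 3.1(iii) gives (6).

Suppose first that $t_->0$. By (6) and Lemma 3.1(ii), $t_1/y(t_1)\approx_{32m^2\Lambda\kappa^3}z(t_-)$. So step 5 succeeds and returns $t_-$, which is irregular by (4).

Now suppose that $t_-=0$, and let $t\to0$ in (6). If $d_i=0$, then $z_i(t)\to0$, so $z_i^\star=0$ by Lemma 3.1(i). If $d_i=1$, then $x_i(t)\to0$. Every state has mass at least $1$, so it has a pair with $d_i=0$. The policy of step 4 therefore exists and is optimal. ∎

**Proof of Theorem 6.1.** At the initial parameter,
$$z_j^\star x_j(\lambda)\le z^\star\cdot x(\lambda)=r\cdot(x^\star-x(\lambda))\le\lambda/2.$$
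So $\lambda$ is regular for $F=\emptyset$, and step 1 succeeds.

Say that pair $j$ is *settled at $\lambda$* if $z_j(t)<2z_j^\star$ for some $t\ge\lambda$. As $\lambda$ decreases, settled pairs remain settled.

*A pair settled at the start of a phase is never removed during it.* Let $t$ witness that $j$ is settled. By Lemma 3.1(ii), the reference satisfies
$$w_j\le20m^2z_j(t)<40m^2z_j^\star.$$
By Lemma 3.1(i), every estimate satisfies $w_j'\ge z_j^\star/(10m^2)$. Hence $w_j'>w_j/(400m^4)$.

*Every completed phase settles a new pair.* Consider the last jump of the phase, after which nothing is removed. Let $w'$ be its estimate at $\lambda'$. Proposition 6.1 provides an irregular $t\ge\lambda'$. If (R1) failed at $t$ for some $i\in F$, then Lemma 3.1(ii) would give
$$w_i'\le20m^2z_i(t)<20m^2w_i/R=w_i/(400m^4),$$
and $i$ would be removed.

So (R2) fails at $t$ for some $j\notin F$, and this pair is settled at $\lambda'$. It was removed during the phase, so it was not settled when the phase began.

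At most $m$ phases are therefore completed. A phase has at most $m+1$ jumps, since every jump but its last shrinks $F$. The algorithm thus halts within $(m+1)^2$ jumps, and it halts only with a policy verified to be optimal.

Proposition 6.1 bounds the number of operations. Appendix C bounds the lengths of the numbers. ∎

## 7 Discussion

The horizon, the accuracy and the size of the transition probabilities need not enter the arithmetic complexity of policy optimization. The proof supports the emphasis on exploration in [1]. Given a policy with the right coverage, even up to an exponential factor, local optimization does the rest.

The algorithm needs the transition model, and its running time is a polynomial of large degree that we have not tried to reduce. A direct algorithm for Theorem 5.1, without the ellipsoid method, would be a first step toward a practical version.

The result does not settle Smale's problem for general linear programs, or the complexity of stochastic games. It relies on Lemma 3.2, which says that relative errors in the rates cause only bounded relative errors in the circulation. General linear systems do not have this property.

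## A Proofs for Section 3

**Proof of Lemma 3.1.** (i) By (2), $m\lambda=z^\star\cdot x(\lambda)+z(\lambda)\cdot x^\star$, and both terms are nonnegative. Bounding the first gives $z_i^\star\lambda/z_i(\lambda)\le m\lambda$. Bounding the second and applying (2) again gives the other claim.

(ii) By (1),
$$z(\lambda')\cdot x(\lambda)+z(\lambda)\cdot x(\lambda')=m(\lambda+\lambda')\le2m\lambda.$$
So both $\lambda z_i(\lambda')/z_i(\lambda)$ and $\lambda'z_i(\lambda)/z_i(\lambda')$ are at most $2m\lambda$.

(iii) By (1),
$$z\cdot x(\lambda)+z(\lambda)\cdot x=z\cdot x+m\lambda\le2mK^2\lambda.$$
Hence $w\le Kz\le2mK^3z(\lambda)$, and $z(\lambda)\le2mK^2\lambda/x\le2mK^3w$. ∎

**Proof of Lemma 3.2.** The continuous-time chain with rates $q$ is irreducible. Let $\tau>0$ be its stationary measure, scaled to have maximum $1$. Order the nodes so that $\tau_1\ge\dots\ge\tau_{n+1}$.

Let $q_{\rm out}$ and $q_{\rm in}$ be the total weights leaving and entering the set of the first $k$ nodes. Conservation across this cut, and the hypothesis for its complement, give
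$$\tau_kq_{\rm out}\le\tau_{k+1}q_{\rm in}\le C\tau_{k+1}q_{\rm out}.$$
So $\tau_{k+1}\ge\tau_k/C$ for $k=1,\dots,n$. ∎

**Proof of Corollary 3.1.** The weights of $(1,y)$ are within a factor $K$ of those of the circulation $(1,x)$. So Lemma 3.2 applies with $C=K^2$. The vector with coordinates $y_i\tau(s(i))/\tau(\perp)$ lies in $\mathcal X$ and induces $\pi_y$, so it equals $x^{\pi_y}$. It is within a factor $K^{2n}$ of $y$. ∎

## B Proofs for Section 4

Write $\delta(f,x)=\|g\|_2$ for the residual in (3). Write $f\equiv f'$ if $f-f'$ lies in the range of $B$. Since $\delta$ is a distance to a subspace,
$$\delta(f',x)\le\delta(f,x)+\|Xq\|_2\qquad\text{whenever }f'-f\equiv q.\tag{7}$$

**Lemma B.1.** Suppose $\delta(f,x)\le1/4$.

(i) If $f\equiv-b$, then $b\cdot x\le b\cdot x'+2m$ for all $x'\in\mathcal X$.

(ii) If $\|\tilde g-g\|_\infty\le\epsilon:=1/(200mn)$, then the occupancy $\tilde x$ of $\pi_{x(\mathbf 1+\tilde g)}$ satisfies $\delta(f,\tilde x)\le1/8$.

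**Proof.** (i) The vector $\zeta=Bv-f=(\mathbf 1-g)/x$ is positive, and $\zeta\equiv b$. Hence
$$b\cdot(x-x')=\zeta\cdot(x-x')\le\zeta\cdot x\le2m.$$

(ii) The normal equations give $B^\top Xg=0$, so $x^+=x(\mathbf 1+g)$ lies in $\mathcal X$. Also $x^+(f-Bv)=g^2-\mathbf 1$. Since $x(\mathbf 1+\tilde g)\approx_{1+2\epsilon}x^+$, Corollary 3.1 gives
$$\|\tilde x/x^+-\mathbf 1\|_\infty\le(1+2\epsilon)^{2n+1}-1\le12n\epsilon.$$
Using the same critic $v$,
$$\delta(f,\tilde x)\le\big\|g^2+(\tilde x/x^+-\mathbf 1)(g^2-\mathbf 1)\big\|_2\le\tfrac1{16}+12n\epsilon\sqrt m\le\tfrac18.\qquad∎$$

**Proof of Theorem 4.1.** *The procedure.* Let $x^0$ be the occupancy of $\pi_{\lambda/w}$. Put $M=K^{2n+1}$ and $\eta=1/(32m)$. Let $\ell$ be the least integer such that $\bar\alpha:=(1+\eta)^{-\ell}\le\eta/M$.

We use the rewards $f=-\alpha/x^0+\beta r/\lambda$. Starting from $(\alpha,\beta)=(1,0)$ and $x=x^0$, we change the parameters as follows.

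1. Divide $\alpha$ by $1+\eta$, a total of $\ell$ times.
2. Set $\beta=\bar\alpha^2$.
3. Multiply $\beta$ by $1+\eta$, a total of $2\ell$ times, reaching $\beta=1$.
4. Set $\alpha=0$.

After each change, fail if $\delta(f,x)^2>1/16$. Otherwise take the step (3), with $g$ replaced by a dyadic $\epsilon$-approximation found by bisection.

At the end, look for integers $k_i$ with $2^{|k_i|}\le10mK$ and $2^{k_i}w_i\approx_2\lambda/x_i$. Return these values if they exist for all $i$, and fail otherwise.

*Soundness.* There are $3\ell+2=\mathrm{poly}(m,\log K)$ steps. If none fails, then $\delta(r/\lambda,x)\le1/4$ at the end. The final critic gives $z=\lambda Bv-r\in\mathcal Z$ with
$$z=\lambda(\mathbf 1-g)/x\approx_{4/3}\lambda/x.$$
By Lemma 3.1(iii), $\lambda/x\approx_{5m}z(\lambda)$. This proves properties 1 and 3.

*Success.* Suppose $w\approx_Kz(\lambda)$, and write $\bar x=x(\lambda)$. By Corollary 3.1, $x^0\approx_M\bar x$. Throughout the schedule,
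$$f\equiv-b,\qquad\text{where }b=\alpha/x^0+\beta/\bar x>0.$$
Each change alters $b$ by at most $\eta b$ componentwise. For changes 2 and 4, this follows from $\bar\alpha M\le\eta$.

We show by induction that $\delta(f,x)\le1/8$ before each change. Initially $\delta=0$. When $\beta=0$ we have $b\cdot x^0\le m$, and when $\beta>0$ we have $b\cdot\bar x\le2m$. So Lemma B.1(i) gives $b\cdot x\le4m$.

By (7), the next change raises $\delta$ by at most $\eta\,b\cdot x\le1/8$. The test therefore passes, and Lemma B.1(ii) restores the bound $1/8$. Finally, $\lambda/x\approx_{5mK}w$, so the integers $k_i$ exist. This proves property 2.

*Lengths.* We store the policy as the weights $\lambda/w$ multiplied by the dyadic factors $\mathbf 1+\tilde g$ used so far. Each step adds $O(\log 2m)$ bits to a weight. The vectors $x$ and $g$ are recomputed from these weights at every step. Theorem D.2 gives property 4. ∎

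## C Proofs for Section 6

**Lengths of the numbers in Algorithm 2.** Call a number *short* if it is a product or quotient of a bounded number of the following:

- monomials in the rates of degree at most $2m+1$;
- entries of the unscaled elimination or tableau in Algorithm 1;
- the constants $\Lambda$ and $n/(1-\gamma)$;
- the powers of two in Theorem 4.1(3).

By Theorem D.2, short numbers have length bounded by one fixed polynomial in the input length.

Before a jump, let $W$ consist of $1$, $\lambda$, and the coordinates of $w$ and $w'$. We claim that every number returned by the jump is a short number times a *single* element of $W$.

A simple monomial in $(p,u(t))$ is either short, or a short number times $t/w_j$. So every crossing point in steps 1–3 is short, or a short number times some $w_j$. Likewise, each coordinate of $t/y(t)$ is a short number times either $t$ or some $w_j$. Center multiplies the coordinates of its guess only by short numbers. Steps 5 and 6 introduce only further short factors. This proves the claim.

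The maximum length in $W$ thus grows by an additive polynomial per jump. It is polynomial initially, so it remains polynomial over $(m+1)^2$ jumps. All other numbers formed within a jump have polynomial length by Theorems 4.1(4), 5.1 and D.2. ∎

**Proof of Corollary 6.1.** We use the standard reduction to one discount factor close to $1$ (see, for example, [4]). Let $Q$ be the product of the input denominators, and write $\gamma=1-\epsilon$. For a deterministic policy $\sigma$ and a pair $i$,
$$\det(B_\sigma)\,A^\sigma(i)=\det\begin{pmatrix}B_\sigma&r_\sigma\\B_i&r_i\end{pmatrix},\qquad\det(B_\sigma)>0.$$

The bordered determinant is a polynomial in $\epsilon$. Its coefficients are integer multiples of $Q^{-(n+1)}$, and their absolute values sum to at most $4^{n+1}$. Its sign is therefore constant for $0<\epsilon<(4Q)^{-(n+1)}$. So the set of optimal deterministic policies is constant on that range.

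Apply Theorem 6.1 with $\epsilon=(4Q)^{-(n+2)}$, which takes $\mathrm{poly}(m)$ operations to compute and has polynomial length. The output is Blackwell optimal, and hence optimal for average reward from every state [5, 24]. For reachability, make the target states absorbing with reward $1$, and give all other pairs reward $0$. ∎

## D Standard Optimization Results

**Theorem D.1 (Central-cut ellipsoid method; [12, Theorem 3.2.1]).** Let $\mathcal C\subset\mathbb R^D$ be a closed convex set in the ball of radius $\rho$ about the origin, and let $\nu>0$. Suppose an oracle, given a rational point $\tilde\omega$, either accepts it or returns a nonzero rational $a$ with $a\cdot\omega'\ge a\cdot\tilde\omega$ for all $\omega'\in\mathcal C$.

Then a deterministic algorithm either reaches an accepted point or finds an ellipsoid of volume at most $\nu$ that contains $\mathcal C$. Its bit complexity is polynomial in $D$, $\log\rho$, $\log(1/\nu)$ and the length of the oracle's answers.

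In [12], acceptance means approximate membership in $\mathcal C$. The method stops at the first acceptance, so any other acceptance rule may be used.

**Theorem D.2 (Gaussian elimination; [7]).** Gaussian elimination on a rational matrix, with any choice of nonzero pivots, uses a number of operations polynomial in the dimensions. Every intermediate entry is a ratio of minors and has length polynomial in the input length.
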